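# Federated Learning on a Graph without Negative Transfer: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning on a graph aims to give each device the accuracy it would have if all devices with the same distribution pooled their data. A wrongly linked device, however, can end up worse off than if it had trained alone. We determine when pooled accuracy is compatible with protection against this loss. Call an estimator $\rho$-safe if, at every parameter value, every device has at most $\rho$ times its local risk. For Gaussian local estimators in dimension $p$, with standardized loss and clusters of average size $\bar m$, we find a phase transition at $\frac p2\{\rho-\log(1+\rho)\}=\log\bar m$. Below it, every $\rho$-safe estimator misses the pooled rate by a power of $\bar m$, even when the graph is correct. Above it, a $\rho$-safe estimator attains the pooled risk with constant one on any graph with few enough errors, with no separation between clusters. Thus $(e/2)^{p/2+o(p)}$ devices, and no more, can be pooled efficiently without harming any of them. We obtain the corresponding exponent for arbitrary covariances and quadratic losses, and show that no convex penalty attains it for $\rho<2$. We also give a polynomial-time message-passing version and a finite-sample extension to general $M$-estimation.

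## 1 Introduction

Hospitals, phones and sensors join a federation because each has too little data of its own. Their distributions differ, and knowledge of who resembles whom usually comes as an imperfect graph. A participant therefore has two questions. How much will it gain if the graph is right, and how much can it lose if the graph is wrong?

Wang, Zhao and Lin (2022) studied the first question. In their model, $N$ devices with $n$ samples each form $K$ unknown clusters, and each cluster shares a $p$-dimensional parameter. They fuse the parameters along a given graph by a convex penalty. When the graph is faithful to the clusters, the average squared error has the oracle order $Kp/(nN)$. When it is not, the estimator can be worse than local training, as their simulations show. They propose to remove wrong edges by multiple testing, which works for well-separated clusters as $n\to\infty$.

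This leaves the second question open. A device cannot verify a separation condition, and a bound on the average error does not protect any particular device. We ask for a guarantee that holds for every device and every configuration of the parameters. We call an estimator $\rho$-safe if no device ever has more than $\rho$ times its local risk. The case $\rho=1$ rules out negative transfer altogether.

Our main result identifies the cost of this guarantee. Suppose the local estimators are Gaussian, and standardize the loss so that each has risk $p$. The oracle then has total risk $Kp$. For fixed $\rho$, large $p$ and a graph with few errors, the smallest total risk of a $\rho$-safe estimator is of order

$$
Kp+N\exp\Big[-(1+o(1))\,\frac p2\{\rho-\log(1+\rho)\}\Big]. \tag{1}
$$

The second term is a lower bound at every parameter value and for every graph. For $\rho=1$, the oracle rate is therefore attainable above, and unattainable below,

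$$
p=\frac{2}{1-\log 2}\,\log\frac NK\approx 6.52\,\log\frac NK .
$$

In fixed dimension, oracle pooling must expose some device to a risk of about $2\log(N/K)$, against the local risk $p$.

The exponent has a simple explanation. A device whose parameter lies at squared distance slightly above $\rho p$ from that of its neighbors must sometimes refuse their estimate. Its local estimator then lies at squared distance about $(1+\rho)p$ from theirs, in an unknown direction. A correctly linked device shows the same discrepancy with a probability given by the exponential in (1), and it then refuses too. The main work is to show that this is the only cost of safety when the clusters are unknown and must be learned from the same data.

Our estimator averages James–Stein estimators with exponential weights. The weights use a loss that is quadratic near the origin and logarithmic beyond a threshold. Nonconvexity is necessary: the only $1$-safe estimator obtained from a convex penalty is the local estimator.

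### 1.1 Related Work

Fusion along a graph has been studied by Hallac et al. (2015), Hütter and Rigollet (2016), Fan and Guan (2018) and Padilla et al. (2018). From the last paper we take the depth-first ordering used in Section 4. Duan and Wang (2023) give multi-task estimators that adapt to unknown similarity and retain the local rate up to constants and logarithms. These works do not bound each device's risk by its exact local risk.

The conflict between total and individual risk was examined by Efron and Morris (1972). Two more recent papers are closest to ours. Matsuda and Strawderman (2022) prove minimaxity under matrix quadratic loss, which implies $1$-safety, for estimators that require $N<p-1$. Blanchard et al. (2024) bound the risk of each task relative to its local risk. They approach an oracle as the effective dimension grows, with remainders that decay polynomially in that dimension. Pooling exponentially many devices requires an exponentially small remainder. To our knowledge, neither the exponent in (1) nor the resulting threshold has been determined before.

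Our construction has classical ingredients. The shrinkage constant for $\rho=1$ is that of Baranchik (1970) and Bock (1975). Green and Strawderman (1991) shrink toward an independent, possibly biased estimate, and George (1986) combines several shrinkage targets while retaining minimaxity. The analysis of exponential weights through Stein's (1981) identity is due to Leung and Barron (2006); see also Dalalyan and Tsybakov (2008). We apply that identity to one device at a time, and control the remainder by a change of measure of the kind used by Zhang (2006). Our lower bound is a constrained risk inequality in the tradition of Bickel (1983) and Brown and Low (1996), where the logarithmic price in one dimension already appears. A two-point argument gives only the exponent $\rho p/2$, which is not sharp when $p$ grows.

### 1.2 Organization of This Paper

Section 2 sets up the model. Section 3 presents the estimator, the upper and lower bounds, and the phase transition. Section 4 treats decentralized computation and general $M$-estimation, and Section 5 discusses what remains open. Proofs are in the Supplementary Material.

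## 2 Preliminaries

### 2.1 Notation

The given graph is $G=(V,E)$, with $N=|V|\ge2$ nodes and $K(E)$ connected components. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf I$ for the identity matrix, and $x_+=\max(x,0)$. Let $c_*=(1-\log2)/2$. The letter $C$ denotes a universal constant.

### 2.2 Problem Setup and Safety

Until Section 4.1, device $u$ holds a local estimator

$$
Y_u\sim\mathcal N(\theta_u^*,\Omega_u),\qquad\text{independently over }u\in V, \tag{2}
$$

where $\Omega_u\succ0$ is known and $\Theta^*=(\theta_u^*:u\in V)\in\mathbb R^{N\times p}$ is unrestricted. The clusters $\mathcal C_1,\dots,\mathcal C_K$ are the classes of devices with equal parameters, and $m_k=|\mathcal C_k|$. Let $S\subset E$ be the set of edges that join different clusters. We measure the errors of the graph by

$$
\operatorname{def}(G)=|S|+\{K(E)-K\}_+ .
$$

Device $u$ uses the loss $\|x\|_u^2=x^TQ_ux$ with $Q_u\succ0$. We scale $Q_u$ so that $A_u=Q_u^{1/2}\Omega_uQ_u^{1/2}$ has $\|A_u\|=1$. The local risk is then $d_u=\operatorname{tr}A_u\in[1,p]$. For a possibly randomized estimator, let

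$$
\mathcal R_u=\mathbb E\|\hat\theta_u-\theta_u^*\|_u^2,\qquad \mathcal R=\sum_{u\in V}\mathcal R_u .
$$

For nonempty $W\subset V$, put $H_W=\sum_{v\in W}\Omega_v^{-1}$, and let $\bar Y_W=H_W^{-1}\sum_{v\in W}\Omega_v^{-1}Y_v$ be the pooled estimator. The oracle uses $\bar Y_{\mathcal C_k}$ on $\mathcal C_k$, where its risk is

$$
\mathcal R_k^{\rm or}=\sum_{u\in\mathcal C_k}\operatorname{tr}(Q_uH_{\mathcal C_k}^{-1}).
$$

The sum $\mathcal R^{\rm or}=\sum_k\mathcal R^{\rm or}_k$ is the minimax risk when the clusters are known.

**Definition 1 (Safety).** For $\rho\ge1$, an estimator is *$\rho$-safe* if $\mathcal R_u\le\rho d_u$ for all $u\in V$ and all $\Theta^*\in\mathbb R^{N\times p}$.

**Definition 2 (Pooling exponent).** The pooling exponent of device $u$ is

$$
\Lambda_u=\sup_{0\le\lambda<1/2}\Big\{\lambda(1+\rho)d_u+\tfrac12\log\det(\mathbf I-2\lambda A_u)\Big\}.
$$

Thus $e^{-\Lambda_u}$ is Chernoff's bound on the probability that the local loss exceeds $1+\rho$ times its mean. Lemma S.1 shows that $\Lambda_u\ge c_*\rho d_u$.

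**Example 1 (Linear regression).** With a fixed full-rank design $X_u$ and Gaussian errors of variance $\sigma^2$, least squares satisfies (2) with $\Omega_u=\sigma^2(X_u^TX_u)^{-1}$. The prediction loss corresponds to $Q_u=\Omega_u^{-1}$, which we call the *standardized loss*. In this case

$$
d_u=p,\qquad \mathcal R^{\rm or}=Kp,\qquad \Lambda_u=\Lambda\equiv\tfrac p2\{\rho-\log(1+\rho)\}. \tag{3}
$$

**Example 2 (Mean estimation).** A Gaussian sample mean satisfies (2). The Euclidean loss corresponds to $Q_u=\mathbf I/\|\Omega_u\|$, and $d_u$ is the effective rank of the covariance matrix.

The following condition is used only for comparisons with the oracle. Safety never depends on it.

**Condition 1 (Comparable precision).** For some $\kappa\ge1$, $\Omega_u\preceq\kappa\Omega_v$ whenever $u$ and $v$ are in the same cluster.

## 3 Methodology

Fix $\rho\ge1$ and put $b_u=(1+\rho)d_u-4$. In the upper bounds we assume $b_u>0$. For $\rho=1$ and the standardized loss, this is Stein's condition $p\ge3$.

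A *target* for device $u$ is a vector $t\in\mathbb R^p$ or the symbol $\star$, which stands for no collaboration. For $t\in\mathbb R^p$, let $s_u(t)=\|Y_u-t\|_u^2$ and define

$$
\delta_u(t)=t+\Big(1-\frac{b_u}{s_u(t)}\Big)_+(Y_u-t),\qquad
\ell_u(t)=\begin{cases}s_u(t),&s_u(t)\le b_u,\\ b_u+b_u\log\{s_u(t)/b_u\},&s_u(t)>b_u.\end{cases}
$$

Set $\delta_u(\star)=Y_u$ and $\ell_u(\star)=(1+\rho)d_u$.

Let $F\subset V$, and let $\pi$ be a finitely supported prior on arrays of targets $\mathbf t=(t_u:u\in F)$. For $u\in F$ we define

$$
\hat\theta_u=\sum_{\mathbf t}w_{\mathbf t}\,\delta_u(t_u),\qquad
w_{\mathbf t}\propto\pi_{\mathbf t}\exp\Big\{-\frac14\sum_{v\in F}\ell_v(t_v)\Big\}, \tag{4}
$$

where the weights sum to one. The loss $\ell_u$ is chosen so that its gradient in $Y_u$ equals $2Q_u\{Y_u-\delta_u(t)\}$. As a result, the cost of choosing the weights from the data is offset by the benefit of averaging, separately on each device.

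### 3.1 Statistical Guarantees

#### 3.1.1 Results for an Arbitrary Prior

Let $D_u(t)=\|t-\theta_u^*\|_u^2$ for $t\in\mathbb R^p$, and let $D_u(\star)=\rho d_u$.

**Theorem 3.1.** *For every $F$, $\pi$ and $\Theta^*$, the estimator (4) satisfies $\mathcal R_u\le\rho d_u$ for all $u\in F$. Moreover, for every $c>0$,*

$$
\sum_{u\in F}\mathcal R_u\le\Big(1+\frac2c\Big)\min_{\mathbf t}\Big\{\sum_{u\in F}D_u(t_u)+4\log\frac1{\pi_{\mathbf t}}\Big\}+\frac{4e^{c+4}}c\sum_{u\in F}e^{-\Lambda_u}. \tag{5}
$$

The minimum in (5) is the usual bound for exponential weights. For any structure encoded by $\pi$, safety of all devices therefore costs a factor close to one and an exponentially small term per device. The estimator does not depend on $c$.

The safety bound holds conditionally on all other devices. It remains valid if they drop out or report false values, provided that their behavior is independent of $Y_u$.

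#### 3.1.2 Results on a Graph

Fix a spanning forest of $G$. A *script* is a sequence of $j$ forest edges followed by a sequence of $i$ pairs of nodes, where $0\le i,j\le N$. It defines a partition of $V$: delete the listed edges, take the components of the remaining forest, and merge the blocks containing each listed pair. Give each script a probability proportional to $N^{-2j-3i}$.

Assign the devices independently and uniformly to $B\ge2$ folds. For a fold $F$ and a script, give $u\in F$ the target $\bar Y_{W\setminus F}$, where $W$ is the block containing $u$. If $W\setminus F$ is empty, use $\star$. This defines a prior that depends only on data outside $F$. Apply (4) to each fold.

**Theorem 3.2.** *On every graph, this estimator is $\rho$-safe. Under Condition 1, for every $c>0$,*

$$
\mathcal R\le\Big(1+\frac2c\Big)\Big\{\sum_{k=1}^K(1+\eta_k)\mathcal R_k^{\rm or}+20B\operatorname{def}(G)\log N+\frac{16B}N\Big\}+\frac{4e^{c+4}}c\sum_{u\in V}e^{-\Lambda_u}, \tag{6}
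$$

*where $\eta_k=\kappa\,(4/B+4/m_k+\rho m_kB^{1-m_k})$.*

The estimator does not use $K$ or $S$. The bound involves no spectral gap, compatibility factor or minimum signal strength. A wrong edge costs order $\log N$, compared with order $p\log|E|$ in the bound of Wang et al. (2022).

### 3.2 Lower Bounds and the Phase Transition

The exponent in (6) cannot be improved for any covariance or loss.

**Theorem 3.3.** *Every $\rho$-safe estimator satisfies, for every $\Theta^*$ and every $u\in V$,*

$$
\mathcal R_u\ge\exp\Big\{-\Lambda_u-C\sqrt{\rho d_u\log(e\rho d_u)}\Big\}. \tag{7}
$$

Since $\Lambda_u\ge c_*\rho d_u$, the correction in (7) is $o(\Lambda_u)$ as $\Lambda_u\to\infty$. Suppose that $\rho$ and $\kappa$ are bounded, $\min_ud_u\to\infty$, and $\operatorname{def}(G)\log N=O(\mathcal R^{\rm or})$. Theorems 3.2 and 3.3 then show that the best worst-case risk of a safe estimator is of order

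$$
\mathcal R^{\rm or}+\sum_{u\in V}e^{-(1+o(1))\Lambda_u}.
$$

For the standardized loss this is (1). The next result also covers fixed $p$ and growing $\rho$.

**Corollary 3.4 (Sharp threshold).** *Use the standardized loss, with $\Lambda$ as in (3). Consider a sequence of problems with $\bar m=N/K\to\infty$, in which $p$, $\rho$ and $G$ may vary. Fix $\varepsilon\in(0,1)$.*

*(i) If $\Lambda\le(1-\varepsilon)\log\bar m$, every $\rho$-safe estimator has $\mathcal R\ge\bar m^{\varepsilon-o(1)}Kp$ at every $\Theta^*$, whatever the graph.*

*(ii) Suppose that $\Lambda\ge(1+\varepsilon)\log\bar m$, that Condition 1 holds with bounded $\kappa$, that $\min_km_k\ge\log\bar m$, and that $\operatorname{def}(G)\log N=o(Kp)$. Then there is a $\rho$-safe estimator with $\mathcal R\le(1+o(1))Kp$.*

Convex fusion behaves differently. Consider

$$
\hat\Theta=\operatorname*{argmin}_{\Theta}\ \frac12\sum_{u\in V}\|Y_u-\theta_u\|_u^2+\operatorname{pen}(\Theta), \tag{8}
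$$

where $\operatorname{pen}$ is any fixed proper closed convex function. In Example 1 with equal sample sizes, this includes the estimator of Wang et al. (2022), for every fixed graph, norm and penalty level.

**Proposition 3.5.** *Use the standardized loss. If (8) is $\rho$-safe, then $\|\hat\theta_u-Y_u\|_u^2\le(\rho-1)p$ for all data and all $u$. Consequently,*

$$
\mathcal R\ge\big(1-\sqrt{\rho-1}\big)_+^2\,Np\qquad\text{at every }\Theta^*.
$$

For $\rho=1$, a convex penalty can give only the local estimator. For fixed $\rho<2$ it gains at most a constant factor, whereas (4) can gain a factor exponential in $p$.

## 4 Decentralized Computation by Message Passing

The estimator of Theorem 3.2 sums over exponentially many partitions. We now choose a prior for which (4) can be computed exactly along the edges of $G$.

List the nodes in depth-first preorder, one tree of the spanning forest after another. Let the two folds be the odd and the even positions. For each fold $F$, let $\mu_1^F,\dots,\mu_L^F\in\mathbb R^p$ be candidate centers computed by any method from the data outside $F$, and put $\mu_0^F=\star$.

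Draw labels in $\{0,\dots,L\}$ as follows. Each root has a uniform label. Each child copies its parent with probability $1-1/N$, and otherwise draws a uniform label. A device in $F$ with label $l$ has target $\mu_l^F$. The marginals of the weights in (4) are then given by the sum-product algorithm.

> **Algorithm 1 (Safe message passing).** For each fold $F$:
>
> 1. Distribute the candidate centers. Device $u$ sets $\psi_u(l)=\exp\{-\ell_u(\mu_l^F)/4\}$ if $u\in F$, and $\psi_u(l)=1$ otherwise.
> 2. Sweep the forest from the leaves to the roots and back. Let $h$ be the product of $\psi_u$ and the messages that $u$ received from its forest neighbors other than $v$. Device $u$ sends to $v$ the message
> $$l\mapsto\Big(1-\frac1N\Big)h(l)+\frac1{N(L+1)}\sum_{l'}h(l').$$
> 3. Each $u\in F$ normalizes the product of $\psi_u$ and all its incoming messages to a probability vector $q_u$. It outputs $\hat\theta_u=\sum_lq_u(l)\,\delta_u(\mu_l^F)$.

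For each fold, step 2 sends two vectors of length $L+1$ over each forest edge. Components that cannot share a list can run the algorithm separately.

**Theorem 4.1.** *For any method of computing the centers, Algorithm 1 is $\rho$-safe and satisfies*

$$
\mathcal R\le3\mathcal E+24\big[1+\{K(E)+|S|\}\log\{N(L+1)\}\big]+4e^5\sum_{u\in V}e^{-\Lambda_u},
$$

*where*

$$
\mathcal E=\sum_F\sum_{k=1}^K\mathbb E\min_{0\le l\le L}\sum_{u\in\mathcal C_k\cap F}D_u(\mu_l^F).
$$

*Suppose that Condition 1 holds and that the list contains $\bar Y_{W\setminus F}$ for every interval $W\not\subset F$ of the ordering, which takes at most $N^2$ entries. Then $\mathcal E\le\max(3\kappa,\rho)\,p\,\{K(E)+2|S|\}$.*

This gives a polynomial-time safe estimator with the optimal exponent on every graph. The list may also contain the fitted values of any other federated method run outside $F$. If some candidate is close to each cluster parameter, its accuracy is inherited through $\mathcal E$. If none is, every device is still protected.

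### 4.1 Extension to General $M$-Estimation

We now drop (2). The devices are independent, and device $u$ has an empirical loss $\hat M_u$ based on $n$ samples. Let $Y_u$ minimize $\hat M_u$ over a compact convex set $\Xi$ that contains all the $\theta_u^*$. The next condition corresponds to the fixed-design and sub-Gaussian assumptions of Wang et al. (2022).

**Condition 2 (Curvature and noise).** Each $\hat M_u$ is differentiable and $\alpha$-strongly convex on $\Xi$. The score $g_u=\sqrt n\,\nabla\hat M_u(\theta_u^*)$ satisfies $\mathbb Ee^{a^Tg_u}\le e^{\sigma^2|a|^2/2}$ for all $a\in\mathbb R^p$.

Keep the ordering and the two folds. On each fold $F$, compute $(\tilde\theta_v:v\in F)\in\Xi^F$ by minimizing

$$
n\sum_{v\in F}\hat M_v(\theta_v)+\nu\cdot\#\{\text{constant segments of }(\theta_v:v\in F)\},\qquad \nu=\frac{\sigma^2}{\alpha}(2p+8\log N).
$$

Dynamic programming reduces this to at most $N^2$ convex problems. The *partner* of $u$ is its predecessor in the ordering, or its successor if $u$ is first. Let $T_u$ be the fitted value of the partner, which belongs to the other fold.

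Let $\xi_u=\sqrt n(Y_u-\theta_u^*)$. Let $\Sigma_u\succ0$ be any matrix with $\beta_u=(1+\rho)\operatorname{tr}\Sigma_u-4\|\Sigma_u\|>0$; the natural choice is the asymptotic covariance of $\xi_u$. Given any estimate $\hat\beta_u>0$ of $\beta_u$, define

$$
\hat\theta_u=T_u+\Big(1-\frac{\hat\beta_u}{n|Y_u-T_u|^2}\Big)_+(Y_u-T_u).
$$

With $W_2$ the Wasserstein distance, put

$$
\omega_u=W_2\big(\xi_u,\mathcal N(0,\Sigma_u)\big)+\big\{\mathbb E(\hat\beta_u^{1/2}-\beta_u^{1/2})^2\big\}^{1/2}.
$$

**Theorem 4.2.** *(i) For every graph, every $\Theta^*$ and every $u$,*

$$
n\,\mathbb E|\hat\theta_u-\theta_u^*|^2\le r_u\equiv\big\{(\rho\operatorname{tr}\Sigma_u)^{1/2}+2\omega_u\big\}^2 .
$$

*(ii) Under Condition 2,*

$$
n\sum_{u}\mathbb E|\hat\theta_u-\theta_u^*|^2\le\{K(E)+2|S|\}\Big\{\frac{256\sigma^2}{\alpha^2}(p+4\log N)+\max_ur_u\Big\}+8\sum_{u}\mathbb E\big(|\xi_u|-\hat\beta_u^{1/2}\big)_+^2 .
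$$

*(iii) If $\hat\beta_u=\beta_u$ and $\mathbb Ee^{a^T\xi_u}\le e^{a^T\Sigma_ua/2}$ for all $a$, the last expectation is at most $4e^2\|\Sigma_u\|e^{-\Lambda_u}$, where $\Lambda_u$ is computed from $A_u=\Sigma_u/\|\Sigma_u\|$.*

The quantity $\omega_u$ measures only how well device $u$ approximates its own sampling distribution. If $\omega_u^2=o(\operatorname{tr}\Sigma_u)$, its risk is at most $\rho+o(1)$ times its local risk, however large or misleading the network. Part (ii) places no restriction on $N$ relative to $n$.

## 5 Discussion

We have determined how far devices can be pooled when each must be protected against a wrong graph. The limit is set by the probability that a local loss exceeds $1+\rho$ times its mean. Errors in the graph contribute a separate term and do not change this exponent.

Some questions remain. Our upper and lower bounds on the cost of safety differ by a factor $\exp\{O(\sqrt{p\log p})\}$ for fixed $\rho$, which matters in moderate dimension. Exact safety and the lower bound are proved for Gaussian local estimators with known covariances. For general $M$-estimation we give approximate safety and an upper bound in terms of the tail of the local estimator. Finally, with its default list, Algorithm 1 pays order $p+\log N$ per wrong edge, while Theorem 3.2 pays order $\log N$.

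---

# Supplementary Material

## S.1 Proofs for Section 3

### S.1.1 Technical Lemmas

Write $s_u^*=\|Y_u-\theta_u^*\|_u^2$. Then $\mathbb Es_u^*=d_u$, and $\mathbb Ee^{\lambda s_u^*}=\det(\mathbf I-2\lambda A_u)^{-1/2}$ for $\lambda<1/2$.

**Lemma S.1 (Properties of the exponent).** *The supremum in Definition 2 is attained at some $\lambda_u\in[1/4,1/2)$. Moreover, $\Lambda_u\ge c_*\rho d_u$ and*

$$
\mathbb Ee^{\lambda_u\{s_u^*-(1+\rho)d_u\}}=e^{-\Lambda_u},\qquad \mathbb Ee^{\lambda_u(s_u^*-b_u)}\le e^{2-\Lambda_u}. \tag{S.1}
$$

*Proof.* Let $1=a_1\ge\dots\ge a_p>0$ be the eigenvalues of $A_u$. The objective is concave and tends to $-\infty$ as $\lambda\uparrow1/2$. Its derivative at $1/4$ is $(1+\rho)d_u-\sum_ia_i/(1-a_i/2)\ge0$. This proves the first claim, and (S.1) follows because $4\lambda_u\le2$.

Since $\log(1-a/2)\ge-a\log2$ on $[0,1]$, the objective at $1/4$ is at least

$$
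\{(1+\rho)/4-(\log2)/2\}\,d_u=\{c_*+(\rho-1)/4\}\,d_u\ge c_*\rho d_u. \qquad\blacksquare
$$

Let $\chi_u(t)=1$ if $t\ne\star$ and $s_u(t)>b_u$, and let $\chi_u(t)=0$ otherwise. Define

$$
e_u=\mathbb E\sum_{\mathbf t}w_{\mathbf t}\ell_u(t_u)-d_u,\qquad P_u=\mathbb E\sum_{\mathbf t}w_{\mathbf t}\chi_u(t_u).
$$

**Lemma S.2 (Risk of one device).** *The estimator (4) satisfies $\mathcal R_u\le\min\{\rho d_u,\ e_u+4P_u\}$.*

*Proof.* Condition on the other devices and drop the subscript $u$ from $A,Q,Y,b,d$. The vector $X=Q^{1/2}Y$ has covariance $A\preceq\mathbf I$. Put $\gamma_{\mathbf t}=Q^{1/2}\{Y-\delta_u(t_u)\}$. If $t_u=\star$, then $\gamma_{\mathbf t}=0$. Otherwise

$$
\gamma_{\mathbf t}=\min(1,b/s)\,x,\qquad x=X-Q^{1/2}t_u,\quad s=|x|^2 .
$$

In both cases $\nabla_X\ell_u(t_u)=2\gamma_{\mathbf t}$.

Let $\bar\gamma=\sum w_{\mathbf t}\gamma_{\mathbf t}$ and $\Gamma=\sum w_{\mathbf t}(\gamma_{\mathbf t}-\bar\gamma)(\gamma_{\mathbf t}-\bar\gamma)^T$. Then $Q^{1/2}\hat\theta_u=X-\bar\gamma$ and $\nabla_Xw_{\mathbf t}=-\frac12w_{\mathbf t}(\gamma_{\mathbf t}-\bar\gamma)$. Each $\gamma_{\mathbf t}$ is bounded and Lipschitz in $X$. Hence so is $\bar\gamma$, and almost everywhere

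$$
\nabla\bar\gamma=\sum_{\mathbf t}w_{\mathbf t}\nabla\gamma_{\mathbf t}-\tfrac12\Gamma,\qquad |\bar\gamma|^2=\sum_{\mathbf t}w_{\mathbf t}|\gamma_{\mathbf t}|^2-\operatorname{tr}\Gamma .
$$

Put $U_{\mathbf t}=d+|\gamma_{\mathbf t}|^2-2\operatorname{tr}(A\nabla\gamma_{\mathbf t})$. Gaussian integration by parts gives

$$
\mathcal R_u=\mathbb E\{d+|\bar\gamma|^2-2\operatorname{tr}(A\nabla\bar\gamma)\}
=\mathbb E\Big[\sum_{\mathbf t}w_{\mathbf t}U_{\mathbf t}-\operatorname{tr}\{(\mathbf I-A)\Gamma\}\Big]\le\mathbb E\sum_{\mathbf t}w_{\mathbf t}U_{\mathbf t}.
$$

Apart from the null event $s=b$, there are three cases.

- If $t_u=\star$, then $U_{\mathbf t}=d\le\rho d=\ell_u(\star)-d$.
- If $s<b$, then $U_{\mathbf t}=s-d=\ell_u(t_u)-d\le\rho d$.
- If $s>b$, then $\ell_u(t_u)\ge b$. Since $b-2d+4=(\rho-1)d\ge0$,
$$
U_{\mathbf t}=d+\frac bs\Big(b-2d+\frac{4x^TAx}{s}\Big)\le\rho d=b-d+4\le\ell_u(t_u)-d+4 .
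$$

In every case $U_{\mathbf t}\le\min\{\rho d,\ \ell_u(t_u)-d+4\chi_u(t_u)\}$. ∎

**Lemma S.3 (Pooling outside a fold).** *Assume Condition 1. Let $t_u^0$ be the target that the construction of Section 3.1.2 gives to $u\in\mathcal C_k$ under the true partition. Then $\mathbb ED_u(t_u^0)\le(1+\eta_k)\operatorname{tr}(Q_uH_{\mathcal C_k}^{-1})$.*

*Proof.* Write $\mathcal C=\mathcal C_k$, $m=m_k$ and $q=1-1/B$. Let $W$ be the part of $\mathcal C$ outside the fold of $u$, so that $a=|W|\sim\mathrm{Bin}(m-1,q)$.

If $a\ge1$, the conditional mean of $D_u(t_u^0)$ given the folds is $\operatorname{tr}(Q_uH_W^{-1})$. Condition 1 gives $H_{\mathcal C}\preceq\{1+\kappa(m-a)/a\}H_W$, and hence

$$
\operatorname{tr}(Q_uH_W^{-1})\le\Big(1+\kappa\frac{m-a}a\Big)\operatorname{tr}(Q_uH_{\mathcal C}^{-1}).
$$

Since $\mathbb E(a+1)^{-1}\le(mq)^{-1}$,

$$
\mathbb E\Big[\frac{m-a}a\mathbf 1\{a\ge1\}\Big]\le2\,\mathbb E\frac{m-a}{a+1}\le2\Big(\frac{m+1}{mq}-1\Big)\le\frac4B+\frac4m .
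$$

The event $a=0$ has probability $B^{1-m}$. On it, $D_u(t_u^0)=\rho d_u\le\rho\kappa m\operatorname{tr}(Q_uH_{\mathcal C}^{-1})$, because $H_{\mathcal C}\preceq\kappa m\,\Omega_u^{-1}$. Adding the two contributions proves the lemma. ∎

### S.1.2 Proofs of Main Theorems

**Proof of Theorem 3.1.** Safety is part of Lemma S.2. Let $\mathcal O$ denote the minimum in (5), and let $\mathcal K=\mathbb E\,\mathrm{KL}(w\|\pi)\ge0$. By the definition of $w$, for every fixed $\mathbf t'$,

$$
\sum_{\mathbf t}w_{\mathbf t}\sum_u\ell_u(t_u)+4\,\mathrm{KL}(w\|\pi)=-4\log\sum_{\mathbf t}\pi_{\mathbf t}e^{-\sum_u\ell_u(t_u)/4}\le\sum_u\ell_u(t'_u)+4\log\frac1{\pi_{\mathbf t'}} .
$$

We have $\ell_u(t)\le s_u(t)$ for $t\in\mathbb R^p$, so $\mathbb E\ell_u(t)\le d_u+D_u(t)$. For $t=\star$ the last bound is an equality. Taking expectations gives

$$
\sum_ue_u+4\mathcal K\le\mathcal O. \tag{S.2}
$$

It remains to bound $\sum_uP_u$. Define

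$$
f_u(t)=\exp\big[\lambda_u\{s_u^*-\ell_u(t)\}+(c+2)\chi_u(t)\big],\qquad \epsilon_u=e^{c+4-\Lambda_u}.
$$

For $t\in\mathbb R^p$ and $\Delta=Q_u^{1/2}(\theta_u^*-t)$,

$$
\mathbb Ee^{\lambda_u\{s_u^*-s_u(t)\}}=\exp\{2\lambda_u^2\Delta^TA_u\Delta-\lambda_u|\Delta|^2\}\le1 .
$$

If $\chi_u(t)=0$ then $\ell_u(t)=s_u(t)$, and if $\chi_u(t)=1$ then $\ell_u(t)\ge b_u$. Hence, by (S.1),

$$
\mathbb Ef_u(t)\le1+e^{c+2}\,\mathbb Ee^{\lambda_u(s_u^*-b_u)}\le1+\epsilon_u .
$$

Also $\mathbb Ef_u(\star)=e^{-\Lambda_u}\le1$. Independence of the devices now gives $\mathbb E\sum_{\mathbf t}\pi_{\mathbf t}\prod_uf_u(t_u)\le\exp(\sum_u\epsilon_u)$.

By Jensen's inequality,

$$
\sum_{\mathbf t}w_{\mathbf t}\sum_u\log f_u(t_u)-\mathrm{KL}(w\|\pi)\le\log\sum_{\mathbf t}\pi_{\mathbf t}\prod_uf_u(t_u).
$$

Taking expectations and applying Jensen's inequality once more,

$$
(c+2)\sum_uP_u\le\sum_u\lambda_ue_u+\mathcal K+\sum_u\epsilon_u . \tag{S.3}
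$$

Lemma S.2 gives $e_u+4P_u\ge\mathcal R_u\ge0$. Therefore $\lambda_ue_u\le\lambda_u(e_u+4P_u)\le e_u/2+2P_u$. Substituting into (S.3) and using (S.2),

$$
c\sum_uP_u\le\frac12\sum_ue_u+\mathcal K+\sum_u\epsilon_u\le\frac{\mathcal O}2+\sum_u\epsilon_u .
$$

Finally, Lemma S.2 and (S.2) give $\sum_u\mathcal R_u\le\mathcal O+4\sum_uP_u$, which proves (5). ∎

**Proof of Theorem 3.2.** For each fold $F$, condition on the fold assignment and on the data outside $F$. Theorem 3.1 then applies and gives safety.

There are at most $N^{j+2i}$ scripts with lengths $j$ and $i$. The normalizing constant of the prior is therefore at most $(1-1/N)^{-2}\le e^{4/N}$.

Delete the $j\le|S|$ forest edges that lie in $S$. This leaves $K(E)+j$ pieces, each contained in one cluster. A further $i=K(E)+j-K$ merges produce the true partition. Its target array $\mathbf t^0$ thus satisfies

$$
\log(1/\pi_{\mathbf t^0})\le(2j+3i)\log N+4/N\le5\operatorname{def}(G)\log N+4/N .
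$$

Evaluate the minimum in (5) at $\mathbf t^0$, take expectations, and sum over the $B$ folds. Lemma S.3 gives (6). ∎

**Proof of Theorem 3.3.** Hold the parameters of the other devices fixed. Their data are then an independent source of randomization. After an affine change of variables, we observe $X\sim\mathcal N(\theta,A)$ with $A=\operatorname{diag}(a_i)$ and $1=a_1\ge\dots\ge a_p>0$. The loss is Euclidean and the true parameter is $0$.

Write $d=\operatorname{tr}A$ and $R=\rho d\ge1$. The randomized estimator $\delta$ satisfies $\mathbb E_\theta|\delta-\theta|^2\le R$ for all $\theta$. Let $r=\sqrt R+2$ and $\mathcal S=\{\theta:r\le|\theta|\le r+1\}$.

*Step 1: the estimator must react on $\mathcal S$.* Let $\theta\in\mathcal S$. If $|\delta|<1$, then $|\delta-\theta|>\sqrt R+1$. Markov's inequality gives

$$
\mathbb P_\theta(|\delta|\ge1)\ge1-\frac R{(\sqrt R+1)^2}\ge\frac1r .
$$

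Put $\xi=X-\theta$ and $z=\log(4r)$. The event $\theta^T\xi>|\theta|\sqrt{2z}$ has probability at most $e^{-z}$. By Laurent and Massart (2000, Lemma 1), so does the event $|\xi|^2>d+2(z\sum_ia_i^2)^{1/2}+2z$. Since $\sum_ia_i^2\le d$, outside these two events

$$
|X|^2\le\bar b\equiv(r+1)^2+2(r+1)\sqrt{2z}+d+2\sqrt{dz}+2z .
$$

Here $0\le\bar b-R-d\le C\sqrt{R\log(eR)}$. The event $\mathcal A=\{|\delta|\ge1,\ |X|^2\le\bar b\}$ thus has $\mathbb P_\theta(\mathcal A)\ge1/(2r)$ for all $\theta\in\mathcal S$.

*Step 2: a family of priors.* For $v\in\mathbb R$, let $\Pi_v$ be the centered Gaussian prior with independent coordinates of variances

$$
\tau_i(v)=\frac{a_i^2e^v}{1+(1-a_i)e^v}.
$$

Put $\lambda=e^v/\{2(1+e^v)\}\in(0,1/2)$. Then $a_i+\tau_i(v)=a_i/(1-2\lambda a_i)$. The marginal law of $X$ under $\Pi_v$ therefore has density $\det(\mathbf I-2\lambda A)^{1/2}e^{\lambda|X|^2}$ with respect to $\mathcal N(0,A)$. By Definition 2, on $\mathcal A$ this density is at most $\exp\{\Lambda_u+(\bar b-R-d)/2\}$. Hence, for every $v$,

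$$
\mathbb E_0|\delta|^2\ge\mathbb P_0(\mathcal A)\ge\frac{\Pi_v(\mathcal S)}{2r}\exp\Big\{-\Lambda_u-\frac{\bar b-R-d}2\Big\}. \tag{S.4}
$$

*Step 3: some prior puts enough mass on $\mathcal S$.* Let $Z_i$ be independent standard normal variables and $h(v)=\sum_i\tau_i(v)Z_i^2$. Then $h(v)$ has the law of $|\theta|^2$ under $\Pi_v$. Each $\log\tau_i$ is increasing and $1$-Lipschitz, so $\log h$ is too.

Put $v_0=\log(1/4)$ and $v_1=\log\{16(r+1)^2\}$. Since $\mathbb Eh(v_0)\le d/4\le r^2/4$, we have $\mathbb P\{h(v_0)>r^2\}\le1/4$. Since $h(v_1)\ge e^{v_1}Z_1^2$, we have $\mathbb P\{h(v_1)<(r+1)^2\}\le\mathbb P(|Z_1|<1/4)\le1/4$.

With probability at least $1/2$, therefore, $h$ crosses $[r^2,(r+1)^2]$ during $[v_0,v_1]$. The crossing takes time at least $2\log(1+1/r)\ge1/r$. By Fubini's theorem, some $v\in[v_0,v_1]$ satisfies

$$
\Pi_v(\mathcal S)\ge\frac1{2r(v_1-v_0)}=\frac1{4r\log(8r+8)} .
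$$

Substituting into (S.4) proves (7). ∎

**Proof of Corollary 3.4.** (i) Lemma S.1 gives $p\le\rho p\le\Lambda/c_*=O(\log\bar m)$. Summing (7) over the devices,

$$
\frac{\mathcal R}{Kp}\ge\frac{\bar m}p\,e^{-\Lambda-o(\log\bar m)}\ge\bar m^{\varepsilon-o(1)} .
$$

(ii) Decreasing $\rho$ strengthens safety. We may therefore replace $\rho$ by the smallest value in $[1,\rho]$ for which $\Lambda\ge(1+\varepsilon)\log\bar m$. Then either $\rho=1$ or equality holds, and in both cases $\rho=O(\log\bar m)$. Since $\rho p\ge2\Lambda\to\infty$, eventually $b_u>0$.

Let $B\to\infty$ slowly enough that $B=o(N)$ and $B\operatorname{def}(G)\log N=o(Kp)$. As $\min_km_k\ge\log\bar m$, we have $\max_k\eta_k\to0$. Take $c=(\varepsilon/2)\log\bar m$ in (6). The first term is $(1+o(1))Kp$, and the second is $O(K\bar m^{-\varepsilon/2})$. ∎

**Proof of Proposition 3.5.** Standardize each block, so that the data are $X=\Theta^*+Z$ with $Z$ standard normal. The minimum value $\varphi(X)$ of (8) is a Moreau envelope. It is convex and differentiable, and $\hat\Theta=X-\nabla\varphi(X)$. Let $\zeta=\sup_X|\nabla_u\varphi(X)|$. We must show $\zeta^2\le(\rho-1)p$, and may assume $\zeta>0$.

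Choose $X^0$ with $a=\nabla_u\varphi(X^0)\ne0$. Let $v$ equal $a/|a|$ in block $u$ and zero elsewhere. By convexity, for every $Z$ and $y>0$,

$$
\langle\nabla\varphi(Z+yv),v\rangle\ge\frac{\varphi(Z+yv)-\varphi(Z)}y\ge\frac{\varphi(X^0)+\langle\nabla\varphi(X^0),Z+yv-X^0\rangle-\varphi(Z)}y .
$$

The right side tends to $|a|$ as $y\to\infty$. At $\Theta^*=yv$, the error of device $u$ is $Z_u-\nabla_u\varphi(Z+yv)$. Fatou's lemma gives $\rho p\ge\mathbb E(|a|-\langle Z,v\rangle)_+^2$, so $\zeta<\infty$.

Since $|\nabla_u\varphi|\le\zeta$, the same display yields

$$
\limsup_{y\to\infty}|\nabla_u\varphi(Z+yv)-\zeta v_u|^2\le2\zeta(\zeta-|a|).
$$

The expression on the left is bounded by $4\zeta^2$. The reverse Fatou lemma and Minkowski's inequality then give

$$
\sqrt{\rho p}\ge\sqrt{p+\zeta^2}-\sqrt{2\zeta(\zeta-|a|)} .
$$

Letting $|a|\to\zeta$ proves $\zeta^2\le(\rho-1)p$. Minkowski's inequality also gives $\mathcal R_u^{1/2}\ge\sqrt p-\zeta$ at every $\Theta^*$. ∎

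## S.2 Proofs for Section 4

### S.2.1 A Technical Lemma

A *run* is a maximal interval of the depth-first ordering on which $\theta_u^*$ is constant. The following observation is from Padilla et al. (2018).

**Lemma S.4.** *The number $J$ of runs is at most $K(E)+2|S|$.*

*Proof.* Within one tree, the paths between consecutive nodes of the preorder use each edge at most twice in total. If two consecutive nodes have different parameters, the path between them contains an edge of $S$. There are $K(E)-1$ further transitions between trees. ∎

### S.2.2 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** The sum-product algorithm is exact on a forest, so Algorithm 1 computes (4). Condition on the data outside $F$ and apply Theorem 3.1 with $c=1$. This gives safety.

Give all nodes of $\mathcal C_k$ the label that attains the corresponding minimum in $\mathcal E$. The label changes along at most $|S|$ forest edges. Since $(1-1/N)^{N-1}\ge e^{-1}$, this labeling has prior probability at least $e^{-1}\{N(L+1)\}^{-K(E)-|S|}$. Taking expectations in (5) and summing over the two folds proves the risk bound.

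For the last claim, suppose $\mathcal C_k$ consists of $J_k$ runs, and let $W$ be the longest, so that $|W|\ge m_k/J_k$. If $|W|=1$, the label $\star$ costs at most $\rho p\,m_k\le\rho pJ_k$ over the two folds.

If $|W|\ge2$, then $|W\setminus F|\ge|W|/3$ for both folds. By Condition 1, for $u\in\mathcal C_k\cap F$,

$$
\mathbb ED_u(\bar Y_{W\setminus F})=\operatorname{tr}(Q_uH_{W\setminus F}^{-1})\le\frac{\kappa d_u}{|W\setminus F|}\le\frac{3\kappa pJ_k}{m_k}.
$$

In both cases cluster $k$ contributes at most $\max(3\kappa,\rho)\,pJ_k$ to $\mathcal E$. Sum over $k$ and apply Lemma S.4. ∎

**Proof of Theorem 4.2.** Let $\gamma_\beta(x)=\min(1,\beta/|x|^2)\,x$. This map is continuous. Its Jacobian is $\mathbf I$ for $|x|^2<\beta$ and $(\beta/|x|^2)(\mathbf I-2xx^T/|x|^2)$ for $|x|^2>\beta$, so it is $1$-Lipschitz in $x$. It is also $2$-Lipschitz in $\beta^{1/2}$, and $|x-\gamma_\beta(x)|\le2(|x|-\beta^{1/2})_+$.

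Put $\tau_u=\sqrt n(T_u-\theta_u^*)$, which is independent of $\xi_u$. Then

$$
\sqrt n(\hat\theta_u-\theta_u^*)=\xi_u-\gamma_{\hat\beta_u}(\xi_u-\tau_u). \tag{S.5}
$$

*(i)* In (S.5), first replace $\hat\beta_u$ by $\beta_u$. Then replace $\xi_u$ by an optimally coupled $\mathcal N(0,\Sigma_u)$ vector, with the pair independent of $\tau_u$. The $L^2$ norm changes by at most $2\omega_u$ in total. Conditionally on $\tau_u$, the result is the error of (4) with a point-mass prior and $Q_u=\mathbf I/\|\Sigma_u\|$. By Theorem 3.1, its mean squared Euclidean norm is at most $\rho\operatorname{tr}\Sigma_u$.

*(ii)* Fix a fold $F$. Put $\Delta_v=\sqrt n(\tilde\theta_v-\theta_v^*)$, and let $\tilde J$ be the number of fitted segments. The true parameters have at most $J$ segments on $F$. Optimality and strong convexity give

$$
\frac\alpha2\sum_{v\in F}|\Delta_v|^2+\nu\tilde J\le-\sum_{v\in F}g_v^T\Delta_v+\nu J .
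$$

The fold splits into at most $\tilde J+J$ intervals on which $\Delta_v$ is constant. For an interval $W$, let $g_W=|W|^{-1/2}\sum_{v\in W}g_v$. On each interval of the split,

$$
-\sum_{v\in W}g_v^T\Delta_v\le\frac\alpha4\sum_{v\in W}|\Delta_v|^2+\frac{|g_W|^2}\alpha .
$$

Consequently,

$$
\frac\alpha4\sum_{v\in F}|\Delta_v|^2\le2\nu J+\frac1\alpha\sum_W\big(|g_W|^2-\alpha\nu\big)_+ ,
$$

where the last sum is over all intervals of $F$. There are at most $N^2$ of them.

For an independent standard normal vector $Z$, Condition 2 gives

$$
\mathbb Ee^{|g_W|^2/(4\sigma^2)}=\mathbb Ee^{Z^Tg_W/(\sqrt2\sigma)}\le\mathbb Ee^{|Z|^2/4}=2^{p/2}.
$$

Since $y_+\le4\sigma^2e^{y/(4\sigma^2)}$, it follows that $\mathbb E(|g_W|^2-\alpha\nu)_+\le4\sigma^2/N^2$. As $\nu\ge2\sigma^2/\alpha$, we obtain

$$
\mathbb E\sum_{v\in F}|\Delta_v|^2\le16\nu J/\alpha . \tag{S.6}
$$

At most $J$ devices have a partner in another cluster, and by (i) each contributes at most $\max_ur_u$. For any other device $u$, with partner $v$, we have $\tau_u=\Delta_v$. Then (S.5) and the Lipschitz property give

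$$
n|\hat\theta_u-\theta_u^*|^2\le2|\Delta_v|^2+8\big(|\xi_u|-\hat\beta_u^{1/2}\big)_+^2 .
$$

Each device is a partner at most twice. Applying (S.6) to both folds, the terms $2|\Delta_v|^2$ have total expectation at most $128\nu J/\alpha$. Lemma S.4 completes the proof of (ii).

*(iii)* Rescale so that $\|\Sigma_u\|=1$; then $\Sigma_u=A_u$ and $\beta_u=b_u$. With $Z$ as above,

$$
\mathbb Ee^{\lambda_u|\xi_u|^2}=\mathbb Ee^{\sqrt{2\lambda_u}\,Z^T\xi_u}\le\mathbb Ee^{\lambda_uZ^TA_uZ}=\det(\mathbf I-2\lambda_uA_u)^{-1/2}.
$$

Also $(|\xi_u|-b_u^{1/2})_+^2\le(|\xi_u|^2-b_u)_+\le\lambda_u^{-1}e^{\lambda_u(|\xi_u|^2-b_u)}$. By Lemma S.1, the expectation of the last expression is at most $4e^{2-\Lambda_u}$. ∎
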